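\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{Width-independent Lower Bounds for Neural Control of Evolution PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural control approximates the solution operator of an evolution PDE by fitting a network to the initial value and moving its parameters along one learned vector field. The known error estimate holds only while the parameters stay in a specially constructed set. We show that, for tanh networks, this restriction cannot be removed by widening the network or by choosing a better field. Suppose the network is shallow and the initial value is itself a network with $k$ neurons. Then, on a short time interval independent of the width, the optimal worst-case error over exact fits is exactly the same for every width $N\ge k$. It is positive for the heat and viscous Hamilton--Jacobi--Bellman equations. For deep networks we give a linear-quadratic control problem on which every field has worst-case relative gradient error $1-O(1/d)$ in dimension $d$, whatever the depth and widths. The cause is topological, and we locate its threshold for shallow networks with $k=1$: one time-dependent field can steer any compact family of fits of dimension below $N-1$ as accurately as it can steer a single fit.
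\end{abstract}

\section{Introduction}
\label{sec:intro}

Evolution equations $\partial_t u=F[u]$ in high dimension are beyond the reach of meshes. One alternative is to represent the solution by a neural network $u_\theta$ whose parameters move in time \cite{du,bruna}. Gaby, Ye and Zhou \cite{gyz}, and then Gaby and Ye \cite{gy}, turned this idea into a method for solution operators. A single vector field $V$ on the parameter space is trained in advance. Given an initial value $g$, one finds a parameter $\theta(0)$ with $u_{\theta(0)}\approx g$ and integrates $\dot\theta=V(\theta)$.

The guarantee in \cite[Theorems 1 and 2]{gy} concerns semilinear equations with compactly supported solutions $u^*$. For each $\varepsilon>0$ it provides a tanh network, a bounded open set $\Theta$ and a field $V$ such that
\begin{equation}
\label{eq:gy}
\|u_{\theta(t)}-u^*(t)\|_{H^1}\le \sqrt2\,(\varepsilon_0+2\varepsilon t)\,e^{4Ct}
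\qquad\text{as long as }\theta(t)\in\bar\Theta,
\end{equation}
where $\varepsilon_0$ bounds the fitting error. The set $\Theta$ is built around specially chosen parameters. The algorithm, however, accepts any fit of $g$, and its field is trained on samples from a large ball. The natural improvement of \eqref{eq:gy} would cover all fits in such a ball, on a fixed time interval, with an error that vanishes as the network grows.

We prove that this improvement is impossible. The reason is already visible for $g(x)=\tanh x_1$ and one hidden layer with $N$ neurons. Every $c\in\R^N$ with $|c|_1=1$ gives an exact fit,
\[
g(x)=\sum_{i=1}^N c_i\tanh\big(\sgn(c_i)\,x_1\big).
\]
A neuron with $c_i=0$ can change its sign at no cost, so these fits join up into an $(N-1)$-sphere. Let a continuous flow act on this sphere. As long as no network becomes constant, $c(t)/|c(t)|$ is a map to $S^{N-1}$ of degree $\pm1$, so it takes the value $(1,0,\dots,0)$. Thus, at each time, some trajectory uses only one of its $N$ neurons. Our contributions develop this observation.
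\begin{enumerate}
\item We prove a collapse theorem for tanh networks of any depth (Theorem \ref{thm:collapse}). Every continuous deformation of a certain bounded family of fits turns one of them into a narrow network. No symmetry or speed limit is imposed on the deformation.
\item For shallow tanh networks and an initial value with $k$ neurons, we determine the optimal worst-case error on short intervals $[0,T]$ (Theorem \ref{thm:main}). For every $N\ge k$ it equals the optimal error at width $k$, which is $\kappa T+o(T)$ for an explicit constant $\kappa$. For the heat and viscous Hamilton--Jacobi--Bellman (HJB) equations, $\kappa>0$.
\item For shallow networks and $k=1$, we show that the obstruction appears exactly at families of fits of dimension $N-1$ (Theorem \ref{thm:sharp}). For the heat equation, the optimal error of a time-dependent field jumps there from $O(T^N)$ to $\kappa T+o(T)$.
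\item For an HJB equation with quadratic running cost in dimension $d\ge2$, we bound the worst-case squared relative gradient error from below by $(d-1)/(d+3/\sinh^2T)$. This holds for every depth, all widths and every positive fitting tolerance (Theorem \ref{thm:hjb}).
\end{enumerate}
These are worst-case statements, like \eqref{eq:gy}. The bad fits may have small probability, as Theorem \ref{thm:sharp} also shows.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:setting} defines the problem. The general results are in Section \ref{sec:theory} and the examples in Section \ref{sec:examples}. Section \ref{sec:conclusion} lists open questions, and the appendices contain the longer proofs.

\section{Related Work}
\label{sec:related}

\paragraph{Parameter evolution and degenerate tangent spaces}
The error of a parameter evolution method is usually estimated through the distance from $F[u_\theta]$ to the tangent space of the model. Zhang, Chen, Vanden-Eijnden and Peherstorfer \cite{zhang} describe how this space can collapse. It is also well known that a rule commuting with permutations of the neurons cannot separate identical neurons. Proposed remedies include regularization \cite{feischl}, inertia \cite{raviola}, random updates \cite{berman} and refitting \cite{finzi}. A learned field need not be symmetric, and it may be very fast. It could therefore leave a degenerate parameter almost instantly, and these observations give no lower bound for it.

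\paragraph{Topological lower bounds}
Continuous nonlinear widths \cite{dhm} use the Borsuk--Ulam theorem to bound the number of parameters needed for a large class of functions. Recent versions treat families of semilinear PDEs \cite{schaeffer} and gradient flow with few parameters \cite{yarotsky}. Such bounds weaken as parameters are added. Best approximation by networks is known to be discontinuous \cite{kainen}. Heightman et al.\ \cite{heightman} obtain an obstruction independent of capacity for neural quantum states, from a nontrivial bundle of target states. Nurisso, Leroy and Vaccarino \cite{nurisso} find one for ReLU gradient flow, from its conservation laws. In control theory, the gap between open-loop control and continuous feedback is classical \cite{brockett,bhat}, and we borrow that point of view.

\paragraph{Redundant parameters}
Splitting a neuron into copies, and moving a neuron whose output weight is zero, are standard operations \cite{fukamari}. \c{S}im\c{s}ek et al.\ \cite{simsek} use them to show that one surplus neuron connects the permuted copies of a minimizer. Linear independence of tanh neurons and of their parameter derivatives goes back to \cite{sussmann,fukumizu}, and the use of complex poles for such questions to \cite{fefferman}.

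\paragraph{How the present results differ}
We consider one fixed solution, which the network can approximate very well. The obstruction comes from the redundancy of the network, so more width does not remove it. To our knowledge, these are the first lower bounds for parameter evolution that are uniform over both the width and all continuous control laws.

\section{Problem Setting}
\label{sec:setting}

\subsection{Networks and their cores}

A tanh network with $L\ge1$ hidden layers of widths $N_1,\dots,N_L$ is given by
\[
h_0=x\in\R^d,\qquad h_\ell=\tanh(W_\ell h_{\ell-1}+b_\ell)\in\R^{N_\ell},\qquad u_\theta(x)=c_0+c\cdot h_L,
\]
with all weights and biases collected in $\theta\in\R^m$. We regard the output as the only neuron of layer $L+1$. For $L=1$ we put $N=N_1$ and write
\[
u_\theta=c_0+\sum_{i=1}^N c_i\phi_{\eta_i},\qquad \phi_\eta(x)=\tanh(a\cdot x+b),\qquad \eta=(a,b).
\]

Fix $1\le k\le N_1$. The \emph{core} consists of the first $k$ neurons of layer $1$ and the first neuron of each later layer. It is a network of widths $(k,1,\dots,1)$. We denote core parameters by $\vt$, and the core part of $\theta$ by $\Pi(\theta)$. The other neurons are \emph{surplus}. There are $n_1=N_1-k$ of them in layer $1$ and $n_\ell=N_\ell-1$ in layer $\ell\ge2$, for a total of $n$.

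Let $H(\theta)\in\R^n$ list the weight from each surplus neuron to the first neuron of the next layer. Induction over the layers gives
\begin{equation}
\label{eq:core}
H(\theta)=0\quad\Longrightarrow\quad u_\theta=u_{\Pi(\theta)}.
\end{equation}
Finally, let $w_\ell(\vt)$ be the weight from the first neuron of layer $\ell$ to the first neuron of layer $\ell+1$, and set
\[
U_+=\{\vt:\ w_\ell(\vt)>0\text{ for }\ell=1,\dots,L\}.
\]
For $L=1$ we simply have $H(\theta)=(c_{k+1},\dots,c_N)$ and $U_+=\{c_1>0\}$.

\subsection{Control fields and their worst-case error}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Let $X$ be $L^2(\Omega)$ or $H^1(\Omega)$, with norm $\|\cdot\|$. We write $u^*(t)$ for the solution of $\partial_tu=F[u]$ with $u^*(0)=g$. The equation may be posed on a larger domain, and only the restriction of $u^*$ to $\Omega$ is used.

A \emph{control field} is a continuous map $V:\R^m\times[0,T]\to\R^m$ that is locally Lipschitz in $\theta$. The fields in \cite{gy} are autonomous examples. For shallow networks of width $N$, let $\Zcal_N=\{\theta:u_\theta=g\}$ be the set of exact fits. For $P\subset\Zcal_N$ define
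\begin{equation}
\label{eq:minimax}
\Ecal_N(P,T)=\inf_V\ \sup_{\theta(0)\in P}\ \max_{0\le t\le T}\|u_{\theta(t)}-u^*(t)\|,\qquad \dot\theta=V(\theta,t).
\end{equation}
A trajectory that does not exist on all of $[0,T]$ has infinite error. Our lower bounds hold for a larger class of methods.

\begin{definition}[Steering]
A \emph{steering} of $P\subset\R^m$ is a continuous map $\Phi:P\times[0,T]\to\R^m$ with $\Phi(\theta,0)=\theta$.
\end{definition}

The flow of a control field is a steering whenever it exists on $[0,T]$. So are well-posed dynamics with inertia whose initial velocity depends continuously on $\theta$. The piecewise linear interpolant of a fixed-step scheme with a continuous update is another example.

\section{Theoretical Results}
\label{sec:theory}

The first result involves no PDE.

\begin{theorem}[Collapse]
\label{thm:collapse}
Fix any depth, any widths with $N_1\ge k$, and $\vt^*\in U_+$. There is a Lipschitz image $\Sigma\subset\R^m$ of $S^{n_1}\times\dots\times S^{n_L}$ such that $u_\theta=u_{\vt^*}$ and $|\theta|_\infty\le|\vt^*|_\infty$ for all $\theta\in\Sigma$, and such that the following holds. Let $U$ be open with $\vt^*\in U\subset U_+$, let $\Phi$ be a steering of $\Sigma$, and let $t\in[0,T]$. Then there is $\theta_0\in\Sigma$ for which $\theta(s)=\Phi(\theta_0,s)$ satisfies at least one of
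\begin{enumerate}[(i)]
\item $H(\theta(t))=0$ and $\Pi(\theta(t))\in U$;
\item $H(\theta(s))=0$ and $\Pi(\theta(s))\in\partial U$ for some $s\le t$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:A} contains the proof. By \eqref{eq:core}, in both cases the wide network computes the same function as its core.

For the rest of this section $L=1$. We make two assumptions.

\begin{assumption}
\label{ass:sol}
For some $T_*>0$ we have $u^*\in C^1([0,T_*];X)$, with $\partial_tu^*(0)=F[g]$.
\end{assumption}

\begin{assumption}
\label{ass:g}
The initial value is $g=u_{\vt^*}=c_0^*+\sum_{j=1}^kc_j^*\phi_{\eta_j^*}$, where $k\ge1$, $c_j^*>0$, $a_j^*\ne0$, and $\eta_j^*\ne\pm\eta_l^*$ for $j\ne l$.
\end{assumption}

Every nonconstant shallow tanh network can be put in this form by merging neurons and changing signs. By Lemma \ref{lem:indep} in Appendix \ref{app:B}, the partial derivatives of $u_\vt$ with respect to $\vt$ are linearly independent at $\vt^*$. Let
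\[
\kappa=\min_{\alpha}\|\nabla_\vt u_{\vt^*}\cdot\alpha-F[g]\|
\]
be the residual of the $k$-neuron network. The next proposition will supply the matching upper bound.

\begin{proposition}
\label{prop:lift}
Suppose Assumption \ref{ass:g} holds, and let $U$ be a sufficiently small open ball centered at $\vt^*$. Let $\vt:[0,T]\to U$ be continuous with $\vt(0)=\vt^*$, and let $\varepsilon>0$. For each $N\ge k$ there is a smooth autonomous field whose trajectories from all points of $\Zcal_N$ exist on $[0,T]$ and satisfy $\|u_{\theta(t)}-u_{\vt(t)}\|\le\varepsilon$ there.
\end{proposition}

Its proof is in Appendix \ref{app:B}. We write $\Sigma_N\subset\Zcal_N$ for the set given by Theorem \ref{thm:collapse}. Our main result is the following.

\begin{theorem}
\label{thm:main}
Suppose Assumptions \ref{ass:sol} and \ref{ass:g} hold. There are $T_0>0$ and a function $e$, both independent of $N$, such that
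\[
\Ecal_N(P,T)=e(T)\qquad\text{for all }N\ge k,\quad \Sigma_N\subset P\subset\Zcal_N,\quad 0<T\le T_0 .
\]
Moreover $e(T)=\kappa T+o(T)$ as $T\to0$. The value is unchanged if the infimum in \eqref{eq:minimax} is restricted to smooth autonomous fields or extended to all steerings.
\end{theorem}

\begin{proof}
Let $G(\vt,t)=\|u_\vt-u^*(t)\|^2$. Its Hessian in $\vt$ at $(\vt^*,0)$ is twice the Gram matrix of the partial derivatives of $u_\vt$, so it is positive definite. Choose a ball $U\subset U_+$ as in Proposition \ref{prop:lift}, and $T_0\le T_*$, so that the Hessian is positive definite on $\bar U\times[0,T_0]$. Then $G(\cdot,0)$ is strictly convex on $\bar U$ and vanishes only at $\vt^*$. After decreasing $T_0$ we therefore have
\begin{equation}
\label{eq:wall}
\max_{t\le T_0}G(\vt^*,t)<\min_{\partial U\times[0,T_0]}G .
\end{equation}
Hence $G(\cdot,t)$ has a unique minimizer $\vt^\circ(t)$ on $\bar U$, and it lies in $U$. By the implicit function theorem $\vt^\circ$ is $C^1$, with $\vt^\circ(0)=\vt^*$. Define
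\[
e(T)=\max_{t\le T}\|u_{\vt^\circ(t)}-u^*(t)\| .
\]
None of these choices involves $N$.

Proposition \ref{prop:lift}, applied to $\vt^\circ$, gives smooth autonomous fields whose error on $\Zcal_N$ is at most $e(T)+\varepsilon$. This is the upper bound.

For the lower bound, let $\Phi$ be a steering of $\Sigma_N$. Apply Theorem \ref{thm:collapse} at a time $t$ where the maximum defining $e(T)$ is attained. In case (i), \eqref{eq:core} gives $u_{\theta(t)}=u_\vt$ with $\vt\in U$. The error at time $t$ is then at least $G(\vt^\circ(t),t)^{1/2}=e(T)$. In case (ii), $u_{\theta(s)}=u_\vt$ with $\vt\in\partial U$, and the error at time $s$ exceeds $e(T)$ by \eqref{eq:wall}.

Finally, differentiate the equations $\langle\nabla_\vt u_{\vt^\circ(t)},\,u_{\vt^\circ(t)}-u^*(t)\rangle=0$ at $t=0$. They show that $\nabla_\vt u_{\vt^*}\cdot\dot\vt^\circ(0)$ is the orthogonal projection of $F[g]$ onto the tangent space. Thus $\|u_{\vt^\circ(t)}-u^*(t)\|=\kappa t+o(t)$, and the expansion of $e$ follows.
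\end{proof}

\begin{remark}
\label{rem:meaning}
If $\kappa>0$, Theorem \ref{thm:main} gives a positive lower bound, independent of $N$, on every interval $[0,T]$. So a set $\Theta$ on which the error is arbitrarily small for a fixed time cannot contain $\Sigma_N$. In particular, it cannot contain the cube $\{|\theta|_\infty\le|\vt^*|_\infty\}$. For longer times, let $d_j(s)$ be the distance from $u^*(s)$ to the networks of width $j$. Theorem \ref{thm:collapse} with $U=U_+$ shows that every steering of $\Sigma_N$ has error at least $\min\{\min_{s\le t}d_{k-1}(s),\,d_k(t)\}$ on $[0,t]$.
\end{remark}

Consider the fit whose surplus parameters are all zero. It has residual at least $\kappa$, so each fixed field makes an error of at least $\kappa t+o(t)$ from it. This elementary bound is not uniform in the field, because a fast field can first move to a better fit. The next theorem shows that this strategy works for almost all fits, although by Theorem \ref{thm:main} it cannot work for all of them at once. Define the \emph{open-loop error}
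\[
\Ocal_N(T)=\inf\Big\{\max_{t\le T}\|u_{\theta(t)}-u^*(t)\|:\ \theta(\cdot)\text{ continuous},\ \theta(0)\in\Zcal_N\Big\}.
\]
It is the best accuracy available when the fit and its path may both be chosen.

\begin{theorem}
\label{thm:sharp}
Suppose Assumptions \ref{ass:sol} and \ref{ass:g} hold with $k=1$. Let $N\ge2$ and $0<T\le T_*$.
\begin{enumerate}[(i)]
\item $\Ocal_N(T)\to0$ as $N\to\infty$.
\item If $P\subset\Zcal_N$ is nonempty and compact, with zero $(N-1)$-dimensional Hausdorff measure, then $\Ecal_N(P,T)=\Ocal_N(T)$.
\item For every Borel probability measure $\mathbb P$ on $\Zcal_N$ and every $\varepsilon>0$, there is a compact $P\subset\Zcal_N$ with $\mathbb P(P)\ge1-\varepsilon$ and $\Ecal_N(P,T)\le\Ocal_N(T)+\varepsilon$.
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:C}, uses time-dependent fields. The set $\Sigma_N$ has finite $(N-1)$-dimensional measure, so the threshold in (ii) is exact whenever $\Ocal_N(T)<e(T)$.

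\section{Examples}
\label{sec:examples}

\subsection{The heat equation}

Let $F[u]=\Delta u$ on $\R^d$, and let $g$ be any nonconstant shallow tanh network. All derivatives of $g$ are bounded, so Assumption \ref{ass:sol} holds. Lemma \ref{lem:indep} gives $\kappa>0$.

Take $g=\phi_{(a,b)}$. Then $u^*(x,t)=\mathbb E\tanh(a\cdot x+b+\sqrt{2t}\,|a|\,\xi)$, where $\xi$ is a standard normal variable. Let $\xi_i,\omega_i$ be the nodes and weights of the $N$-point Gauss--Hermite rule, which is exact up to degree $2N-1$. The path
\[
c_0=0,\qquad c_i=\omega_i,\qquad \eta_i(t)=(a,\ b+\sqrt{2t}\,|a|\,\xi_i)
\]
starts at an exact fit. By Taylor's theorem its error in $C^1(\bar\Omega)$ is $O(t^N)$. Theorems \ref{thm:main} and \ref{thm:sharp} now give, for each $N\ge2$ and as $T\to0$,
\[
\Ecal_N(P,T)=O(T^N)\quad\text{for compact }P\text{ with }\dim_HP<N-1,
\qquad
\Ecal_N(\Sigma_N,T)=\kappa T+o(T).
\]

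The heat experiment in \cite{gy} uses $80$ neurons of the form $\tanh(a_i\cdot\sin(\pi(x-\beta))-b_i)$. Theorem \ref{thm:collapse} applies to this model with $\beta$ counted as a core parameter. For $g=\tanh(\sin\pi x_1)$, the set $\Sigma$ lies in $\{|\theta|\le9\}$, inside the ball $\{|\theta|\le20\}$ sampled in that experiment. For any trained field whose flow exists on $\Sigma$, and at any time, some trajectory from this ball has only one active neuron or has already passed through the zero function.

\subsection{Hamilton--Jacobi--Bellman equations}

After time reversal, the HJB equation in \cite{gy} has $F[u]=\nu\Delta u-\frac12|\nabla u|^2$ with $\nu>0$. For any nonconstant shallow tanh network $g$, the Cole--Hopf formula gives Assumption \ref{ass:sol}, and Lemma \ref{lem:indep} again gives $\kappa>0$.

With a running cost the error becomes large, and depth does not reduce it. Consider the linear-quadratic problem
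\begin{equation}
\label{eq:lq}
\partial_tu=\nu\Delta u-\tfrac12|\nabla u|^2+\tfrac12|x|^2\quad\text{on }\R^d,\qquad g(x)=x_1 .
\end{equation}
Its value function is
\[
u^*=\tfrac12p(t)|x|^2+q(t)x_1+r(t),\qquad p=\tanh t,\quad q=\sech t,\quad r=\nu d\log\cosh t-\tfrac12\tanh t,
\]
and the optimal control is $-\nabla u^*$.

\begin{theorem}
\label{thm:hjb}
Let $d\ge2$ and $\Omega=(-1,1)^d$, and let $u^*$ be the above solution of \eqref{eq:lq}. For every depth $L\ge1$ and tolerance $\varepsilon_0>0$ there is $R$ with the following property. For all widths $N_1,\dots,N_L$ there is a compact set $\Sigma\subset[-R,R]^m$ on which $\|u_\theta-g\|_{C^2(\bar\Omega)}\le\varepsilon_0$, and for every $T>0$ every steering $\Phi$ of $\Sigma$ satisfies
\[
\max_{\theta_0\in\Sigma}\ \max_{t\le T}\
\frac{\|\nabla u_{\Phi(\theta_0,t)}-\nabla u^*(t)\|_{L^2(\Omega)}^2}{\|\nabla u^*(t)\|_{L^2(\Omega)}^2}
\ \ge\ \frac{d-1}{d+3/\sinh^2T}.
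\]
\end{theorem}

\begin{proof}
Take $k=1$ and the core $u_{\vt^*}=\delta^{-1}\tanh^{\circ L}(\delta x_1)$, where $\tanh^{\circ L}$ is the $L$-fold composition. It lies in $U_+$ and equals $x_1+O(\delta^2)$ in $C^2(\bar\Omega)$. Fix $\delta\le1$ so that this error is at most $\varepsilon_0$, and put $R=1/\delta$. Apply Theorem \ref{thm:collapse} with $U=U_+$ and $t=T$.

In case (ii) some $w_\ell$ vanishes. The network is then constant at time $s$, and the ratio equals $1$.

In case (i) the network at time $T$ depends on one linear form of $x$. Its gradient is therefore everywhere parallel to a fixed unit vector $v$. Put $Q=I-vv^\top$, and use the normalized measure on $\Omega$, for which $x$ has mean $0$ and covariance $I/3$. The numerator is at least
\[
\|Q(px+qe_1)\|_{L^2}^2=\tfrac13p^2(d-1)+q^2|Qe_1|^2\ge\tfrac13p^2(d-1).
\]
The denominator is $\frac13p^2d+q^2$, and $p/q=\sinh T$.
\end{proof}

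For $d=8$ and $T=1$, the dimension and horizon used in \cite{gy}, the bound exceeds $0.68$. For fixed $T$ it tends to $1$ as $d\to\infty$, and $1$ is the relative error of using no control at all.

This loss is not caused by a lack of expressive power. If $N_1\ge2d+1$, the first layer can form
\[
\psi_j=\frac{\tanh(1+\delta x_j)+\tanh(1-\delta x_j)-2\tanh1}{\delta^2\tanh''(1)}=x_j^2+O(\delta^2),
\qquad
y(t)=q\,\frac{\tanh(\delta x_1)}{\delta}+\frac p2\sum_{j=1}^d\psi_j+r .
\]
The networks $\delta^{-1}\tanh^{\circ(L-1)}(\delta y(t))$ then follow a continuous parameter path. They equal $u_{\vt^*}$ at $t=0$ and stay within $O(\delta^2)$ of $u^*$ in $C^2(\bar\Omega)$.

Nor does the compact support assumed in \cite{gy} help. Let $\chi$ be a smooth cutoff equal to $1$ on the cube, and use the model $\chi u_\theta$. The function $\chi\,(x_1+t|x|^2/2)$ solves $\partial_tu=\chi|x|^2/2$, which belongs to the class of \cite[Theorem 2]{gy} with zero diffusion. The same proof gives the lower bound $(d-1)/(d+3/T^2)$ on the cube.

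\section{Conclusion and Future Work}
\label{sec:conclusion}

For tanh networks, the restriction to a special parameter set in \eqref{eq:gy} is necessary. If all fits are admitted, then on short intervals a shallow network of any width is exactly as accurate, in the worst case, as the narrowest one that represents the initial value. A uniform guarantee must therefore constrain the fit, use an operation that is discontinuous in the parameters, such as pruning or refitting, or be stated in probability.

Several questions remain. How small can the probability of failure be for a field of given size and speed? Does the identity in Theorem \ref{thm:main} persist for long times? Is there a collapse theorem for deep cores with several neurons in each layer?

\appendix

\section{Proof of Theorem \ref{thm:collapse}}
\label{app:A}

We use the Brouwer degree of a continuous map from a compact oriented $n$-manifold without boundary to $S^n=\R^n\cup\{\infty\}$, for $n\ge1$. It is a homotopy invariant. It equals the local degree over $0$ on any open set containing the preimage of $0$, and it vanishes if that preimage is empty \cite[Section VIII.4]{dold}.

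\paragraph{Construction of $\Sigma$}
For $z$ on the boundary of a cube $[-2,2]^{j+1}$ put
\[
\sigma_i(z)=\max\{-1,\min\{1,z_i\}\},\qquad \mu_i(z)=z_i-\sigma_i(z),\qquad \lambda(z)=\mu(z)/|\mu(z)|_1 .
\]
These maps are Lipschitz, because $|\mu|_1\ge1$. If $\lambda_i\ne0$ then $\sigma_i=\sgn\lambda_i$. Since tanh is odd,
\begin{equation}
\label{eq:split}
\sum_i\lambda_i(z)\tanh\big(\sigma_i(z)\,p\big)=\tanh p\qquad\text{for all }p\in\R .
\end{equation}

Let $I_\ell$ consist of the first neuron and the surplus neurons of layer $\ell$. Let $Z=\prod_{\ell=1}^L\partial[-2,2]^{I_\ell}$, which is bi-Lipschitz to $\prod_\ell S^{n_\ell}$. For $z=(z^1,\dots,z^L)\in Z$ we define $\theta(z)$ layer by layer.
\begin{itemize}
\item Let $p_1$ be the preactivation of the first neuron of the core $\vt^*$.
\item Let $p_{\ell+1}$ be the preactivation of the core neuron in layer $\ell+1$, with its input $h_{\ell,1}$ replaced by $\sum_{i\in I_\ell}\lambda_i(z^\ell)h_{\ell,i}$.
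\item Neuron $i\in I_\ell$ receives the preactivation $\sigma_i(z^\ell)p_\ell$. Neurons $2,\dots,k$ of layer $1$ are as in $\vt^*$, and the output is $p_{L+1}$.
\end{itemize}
By \eqref{eq:split} and induction, $u_{\theta(z)}=u_{\vt^*}$. Each entry of $\theta(z)$ is an entry of $\vt^*$ times factors of modulus at most $1$. Set $\Sigma=\theta(Z)$.

\paragraph{The zeros at time $0$}
The weights from $I_\ell$ to the first neuron of layer $\ell+1$ form the vector
\begin{equation}
\label{eq:row}
w_\ell(\vt^*)\,\sigma_1(z^{\ell+1})\,\lambda(z^\ell),
\end{equation}
where the factor $\sigma_1(z^{L+1})$ is read as $1$. The conditions $H(\theta(z))=0$ and $\Pi(\theta(z))\in U_+$ say that each of these vectors is a positive multiple of $e_1$. For $\ell=L$ this means $\lambda(z^L)=e_1$, which forces $\sigma_1(z^L)=1$. Descending through the layers, we find that the conditions hold exactly on
\[
K=\{z:\ z^\ell_1=2\text{ and }|z_i^\ell|\le1\text{ for all }\ell\text{ and all }i\ne1\}.
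\]
On $K$ we have $\Pi(\theta(z))=\vt^*$.

Use the chart $z^\ell=(2,y^\ell)$ with $y\in(-2,2)^n$, in which $K=[-1,1]^n$. By \eqref{eq:row}, each component of $H(\theta(z))$ in this chart is a positive multiple of the corresponding $\mu_i$. Therefore
\begin{equation}
\label{eq:outward}
H(\theta(z))\cdot y>0\qquad\text{for }y\in(-2,2)^n\setminus[-1,1]^n .
\end{equation}

\paragraph{The degree argument}
If $n=0$, the path starting at $\vt^*$ either stays in $U$ or meets $\partial U$, and we are done. Let $n\ge1$ and suppose that (ii) fails for every $\theta_0$. For $s\le t$ write $\theta=\Phi(\theta(z),s)$, and define $f_s:Z\to\R^n\cup\{\infty\}$ by
\[
f_s(z)=\frac{H(\theta)}{\dist(\Pi(\theta),U^c)}\quad\text{if }\Pi(\theta)\in U,\qquad f_s(z)=\infty\quad\text{otherwise}.
\]
This is jointly continuous in $(z,s)$, because $H(\theta)\neq0$ whenever $\Pi(\theta)\in\partial U$.

We have $f_0^{-1}(0)=K$. For $\rho>1$ close to $1$, the map $f_0$ is finite on $[-\rho,\rho]^n$. By \eqref{eq:outward}, the straight-line homotopy from $f_0$ to the identity has no zero on the boundary of this cube. Hence $\deg f_0=\pm1$. It follows that $\deg f_t=\pm1$, so $f_t$ has a zero. This is (i). \qed

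\begin{remark}
For $L=1$, oddness of the activation is unnecessary if $k\ge2$ and $c_1^*>0>c_2^*$. Index $z$ by the neurons $1,2,k+1,\dots,N$, and take $Z=\{z:\max_iz_i=2,\ \min_iz_i=-2\}$, a sphere of dimension $N-k$. With $\mu^\pm$ the positive and negative parts of $\mu$, set
\[
c_i=c_1^*\frac{\mu_i^+}{|\mu^+|_1}+c_2^*\frac{\mu_i^-}{|\mu^-|_1},\qquad
\eta_i=\frac{1+\sigma_i}{2}\,\eta_1^*+\frac{1-\sigma_i}{2}\,\eta_2^* .
\]
These are exact fits for any family of neurons $\phi_\eta$. In the chart $z=(2,-2,y)$, the zeros of $H$ with $c_1>0$ again form $[-1,1]^n$, and \eqref{eq:outward} holds. So alternatives (i) and (ii) also hold for ReLU and Gaussian networks with output weights of both signs.
\end{remark}

\section{Proof of Proposition \ref{prop:lift}}
\label{app:B}

Part (i) of the following lemma is essentially known \cite{sussmann,fukumizu}. We include the proof because it also gives (ii).

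\begin{lemma}
\label{lem:indep}
\begin{enumerate}[(i)]
\item Let $\eta_j=(a_j,b_j)$ be finitely many points with $a_j\ne0$, distinct up to sign. Let $p_j$ be real constants and $q_j$ real affine functions. If
\begin{equation}
\label{eq:tangent}
p_0+\sum_j\big[p_j\tanh(a_j\cdot x+b_j)+q_j(x)\tanh'(a_j\cdot x+b_j)\big]
\end{equation}
vanishes on $\Omega$, then all $p_j$ and $q_j$ vanish.
\item Under Assumption \ref{ass:g}, $\kappa>0$ for $F[u]=\nu\Delta u$ and for $F[u]=\nu\Delta u-\frac12|\nabla u|^2$, where $\nu>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By analyticity the expression vanishes on $\R^d$. Discard the indices with $p_j=0$ and $q_j=0$, and suppose that some index remains. On a generic line $x_0+sv$ the arguments become $\alpha_js+\beta_j$, where $\alpha_j\ne0$ and the pairs $(\alpha_j,\beta_j)$ are distinct up to sign. Moreover, no nonzero $q_j$ vanishes identically on the line.

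Continue the identity to complex $s$. Choose $j$ with $|\alpha_j|$ maximal, and put $s^*=(\mathrm{i}\pi/2-\beta_j)/\alpha_j$. The poles of the $l$th term have imaginary part of modulus at least $\pi/(2|\alpha_l|)$. So this term can be singular at $s^*$ only if $|\alpha_l|=|\alpha_j|$ and $\beta_l/\alpha_l=\beta_j/\alpha_j$, that is, only if $l=j$.

A nonzero real affine function of $s$ does not vanish at the nonreal point $s^*$. Hence the $j$th term has a double pole if $q_j\ne0$, and a simple pole otherwise. This is a contradiction.

(ii) If $\kappa=0$, then $F[g]$ has the form \eqref{eq:tangent} with $\eta_j=\eta_j^*$. Choose the line and $s^*$ as above, using all $k$ indices. At $s^*$ the expression \eqref{eq:tangent} has a pole of order at most $2$. But $\Delta g$ has a pole of order exactly $3$ there, and $|\nabla g|^2$ has one of order exactly $4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lift}]
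Let $\Lambda(v)=\langle v,\nabla_\vt u_{\vt^*}\rangle$ for $v\in X$. The derivative of $\vt\mapsto\Lambda(u_\vt)$ at $\vt^*$ is an invertible Gram matrix. Take the radius $r$ of $U$ so small that this map is a diffeomorphism on $U$ and all $c_j$, $j\ge1$, are positive on $U$. Require also that the $2k$ balls $B(\pm\eta_j^*,2r)$ be disjoint and miss $\{a=0\}$.

Since $U$ has dimension at least $4$, we may replace the path by a nearby smooth embedded arc with the same starting point. It suffices to reproduce this arc exactly. Extend it smoothly to an open interval $J\supset[0,T]$, and write it as $\vt(t)=(\gamma_0(t),(\gamma_j(t),\zeta_j(t))_{j\le k})$.

Let $\chi_j$ be smooth, equal to $1$ on $B(\eta_j^*,r)$ and supported in $B(\eta_j^*,2r)$. Define a time-dependent field $\tilde V$ by $\dot c_0=\dot\gamma_0$ and
\[
\dot\eta_i=\sum_{j=1}^k\big(\chi_j(\eta_i)-\chi_j(-\eta_i)\big)\dot\zeta_j,\qquad
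\dot c_i=c_i\sum_{j=1}^k\big(\chi_j(\eta_i)+\chi_j(-\eta_i)\big)\frac{\dot\gamma_j}{\gamma_j}.
\]
Its solutions exist on $[0,T]$ and have the form
\[
\eta_i(t)=\psi_t(\eta_i(0)),\qquad c_i(t)=c_i(0)M_t(\eta_i(0)),
\]
with $\psi_t$ odd and $M_t$ even. Neurons with $a_i=0$ do not change. Also $\psi_t(\eta_j^*)=\zeta_j(t)$ and $M_t(\eta_j^*)=\gamma_j(t)/c_j^*$.

Let $\theta(0)\in\Zcal_N$. By Lemma \ref{lem:indep}(i), the bias and the constant neurons add up to $c_0^*$. For each $\eta$ with $a\ne0$, the same lemma shows that
\[
\sum_{i:\,\eta_i(0)=\eta}c_i(0)\ -\sum_{i:\,\eta_i(0)=-\eta}c_i(0)
\]
equals $c_j^*$ if $\eta=\eta_j^*$, and vanishes if $\eta$ is none of the $\pm\eta_j^*$. Since $\eta\mapsto M_t(\eta)\phi_{\psi_t(\eta)}$ is odd, grouping the neurons gives $u_{\theta(t)}=u_{\vt(t)}$.

It remains to remove the time variable. The curve $t\mapsto\Lambda(u_{\vt(t)})$ is a smooth embedding of $[0,T]$. Hence there is a smooth $J$-valued function $\tau$ with $\tau(\Lambda(u_{\vt(t)}))=t$ for $t\in[0,T]$. The field $V(\theta)=\tilde V(\theta,\tau(\Lambda(u_\theta)))$ is smooth and autonomous, and it has the same trajectories from $\Zcal_N$.
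\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:C}

Write $g=c_0^*+c^*\phi_{\eta^*}$.

\paragraph{Proof of (i)}
Shallow tanh networks are dense in $X$ \cite{hornik}, and $u^*([0,T])$ is compact. So some finite span of $1$, $\phi_{\eta^*}$ and further neurons approximates this set to any given accuracy. Orthogonal projection onto the span gives a continuous path of output weights that starts at an exact fit.

\paragraph{A sphere of approximate fits}
Fix $\varepsilon>0$, and let $O=\{\theta:\|u_\theta-g\|<\varepsilon\}$. For $0<\delta<|\eta^*|$ and $z\in\R^N$ define
\[
C(z)=\frac{c^*z}{\sum_i\sqrt{z_i^2+\delta^2}},\qquad E_i(z)=\tanh(z_i/\delta)\,\eta^*,\qquad \Gamma(z)=(c_0^*,C(z),E(z)).
\]
The map $\Gamma$ embeds $S^{N-1}$ smoothly in $\R^m$, because $z=C(z)/|C(z)|$ there.

Let $\mathcal A$ consist of the parameters $(c_0^*,C(z),\eta)$, with $z\in S^{N-1}$, that have the following property: whenever $z_i\ne0$, the point $\eta_i$ lies on a segment from $B(\sgn(z_i)\eta^*,\delta)$ to $E_i(z)$. This set contains $\Gamma(S^{N-1})$. As $\delta\to0$, the following hold uniformly on $\mathcal A$:
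\begin{itemize}
\item $\sum_i|C_i|\to c^*$;
\item if $|z_i|\ge\sqrt\delta$, then $\eta_i-\sgn(z_i)\eta^*\to0$, so $C_i\phi_{\eta_i}-|C_i|\phi_{\eta^*}\to0$ in $X$;
\item if $0<|z_i|<\sqrt\delta$, then $|C_i|\le c^*\sqrt\delta$ and $|\eta_i|\le2|\eta^*|$.
\end{itemize}
We can therefore fix $\delta$, depending only on $\varepsilon$, $N$, $g$ and $X$, such that $\mathcal A\subset O$. Put
\[
y_i(\theta)=\Big(1-\frac{|\eta_i-\eta^*|}{\delta}\Big)_+-\Big(1-\frac{|\eta_i+\eta^*|}{\delta}\Big)_+,\qquad
Y(\theta)=\frac{y(\theta)}{\max\{1,|y(\theta)|\}} .
\]
The map $Y$ is Lipschitz and depends only on the $\eta_i$. By Lemma \ref{lem:indep}(i), every exact fit has some $\eta_i=\pm\eta^*$. Hence $Y(\Zcal_N)\subset S^{N-1}$.

\paragraph{The main claim}
We claim that if $P\subset\Zcal_N$ is compact and $Y(P)$ misses a point $z_-\in S^{N-1}$, then
\begin{equation}
\label{eq:claim}
\Ecal_N(P,T)\le\Ocal_N(T)+3\varepsilon .
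\end{equation}
Choose a smooth path $\theta^\circ$ that starts in $\Zcal_N$ and has error at most $\Ocal_N(T)+\varepsilon$.

For compact $A,B\subset O$, write $A\to B$ if, for every neighborhood $B'$ of $B$, some control field carries $A$ into $B'$ in finite time without leaving $O$. By reparametrizing time, we may assume that this takes an arbitrarily short time and that the field vanishes at both ends of the interval. By continuous dependence on initial data, a field that works for $A$ also works for a neighborhood of $A$. So the relation is transitive. We now gather $P$ in four steps.
\begin{enumerate}
\item Freeze the $\eta_i$, and let $\dot c_0=c_0^*-c_0$ and $\dot c=C(Y(\theta))-c$. Each trajectory runs along a segment from an exact fit toward a point of $\mathcal A$. The function $u_\theta$ is affine on this segment, so the segment lies in $O$. Thus $P\to P_1=\{(c_0^*,C(Y(\theta)),\eta):\theta\in P\}$.
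\item Freeze $c_0$ and $c$, and let $\dot\eta=E(c/|c|)-\eta$, cut off near $c=0$. Trajectories from $P_1$ stay in $\mathcal A$, and $P_1\to\Gamma(Y(P))$.
\item The gradient flow of $z\mapsto-z\cdot z_-$ on $S^{N-1}$ carries $Y(P)$ uniformly toward $-z_-$. Push this field forward by $\Gamma$ and extend it smoothly to $\R^m$. This gives $\Gamma(Y(P))\to\{\Gamma(-z_-)\}$.
\item The segments in steps 1 and 2 join $\theta^\circ(0)$ to $\Gamma(S^{N-1})$ within $O$, and this sphere is connected because $N\ge2$. So a smooth path in $O$ joins $\Gamma(-z_-)$ to $\theta^\circ(0)$. Its velocity, used as a field that is constant in $\theta$, gives $\{\Gamma(-z_-)\}\to\{\theta^\circ(0)\}$.
\end{enumerate}

Choose $\tau\in(0,T)$ so that $\|u^*(t)-u^*(t')\|\le\varepsilon$ whenever $|t-t'|\le2\tau$. During $[0,\tau]$, carry $P$ within $O$ into a small ball about $\theta^\circ(0)$. The error on this interval is at most $2\varepsilon$.

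Next choose a smooth $\varsigma:[\tau,T]\to[0,T]$ with $\varsigma(\tau)=\varsigma'(\tau)=0$ and $|\varsigma(t)-t|\le2\tau$. On $[\tau,T]$ use the field $\frac{d}{dt}\theta^\circ(\varsigma(t))$, which translates the ball along the path. If the ball is small enough, the error is at most $\Ocal_N(T)+3\varepsilon$. This proves \eqref{eq:claim}.

\paragraph{Proof of (ii) and (iii)}
In (ii), the Lipschitz image $Y(P)$ has measure zero in $S^{N-1}$, so \eqref{eq:claim} holds for every $\varepsilon$. The inequality $\Ecal_N(P,T)\ge\Ocal_N(T)$ is immediate from the definitions.

In (iii), construct $Y$ with $\varepsilon/3$ in place of $\varepsilon$. All but countably many $z_-$ satisfy $\mathbb P(Y=z_-)=0$. Fix such a point. By inner regularity there is a compact $P\subset\Zcal_N\setminus Y^{-1}(z_-)$ with $\mathbb P(P)\ge1-\varepsilon$, and \eqref{eq:claim} applies to it. \qed

\end{document}
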